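# Consistency and Inconsistency Results for ARCH(∞) Processes when Positivity Is the Only Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fit an ARCH($K$) model to a strictly stationary ARCH($\infty$) process by Gaussian quasi maximum likelihood, with no penalty and no constraint other than nonnegativity. The number of lags $K\to\infty$ can be as large as any multiple of the number $n$ of terms in the likelihood. Under a logarithmic moment and mild regularity, the fitted conditional variances are consistent if and only if the true lag coefficients sum to at most one or $K/n\to0$. In these cases the lag coefficients are also consistent under the Euclidean norm. Hence, positivity replaces lag selection exactly up to, and including, the integrated case. When the variance is finite we obtain consistency out of sample. Under further conditions we derive a rate, and show that a model fitted with proportionally many lags is asymptotically integrated, even if the data are independent.

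**Key Words:** ARCH, consistency, heavy tails, IGARCH, positivity constraint, quasi maximum likelihood.

## 1 Introduction

The ARCH($\infty$) process (Robinson, 1991) makes the conditional variance a nonnegative linear function of all past squared returns. It includes ARCH (Engle, 1982), GARCH (Bollerslev, 1986) and FIGARCH (Baillie et al., 1996). The likelihood theory for these processes describes the lag coefficients by a fixed number of parameters in a compact set. Berkes et al. (2003) and Francq and Zakoïan (2004) treat GARCH, and Robinson and Zaffaroni (2006) treat general parametric weights. Semiparametric and nonparametric versions keep the lag weights parametric (Linton and Mammen, 2005) or the orders fixed (Deng et al., 2026). Long unrestricted lag structures are usually handled by selection or penalization (e.g. Nielsen and Rahbek, 2023).

For linear autoregressions, Sancetta (2017) showed that a constraint can take the place of lag selection. If the coefficients are restricted to a compact ellipsoid, least squares is consistent however fast the order grows. The ellipsoid has a radius and a decay rate, which the user must supply. In his closing remarks, he suggests adding positivity to the constraint in order to estimate ARCH models of large order.

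Here, we keep positivity and drop the ellipsoid. The parameter set is the whole nonnegative orthant, and its dimension can exceed the number of terms in the likelihood. We find the necessary and sufficient condition for consistency. If the true lag coefficients sum to at most one, the estimator is consistent with proportionally many lags. This includes integrated processes, whose variance is infinite. If they sum to more than one, the estimator is consistent only when the number of lags is of smaller order than the sample size, and no further restriction on its growth is needed.

In the parametric theory, nothing happens to consistency at the integrated boundary. We show that this boundary decides consistency once the lags are left unrestricted. To our knowledge, even the sieve part of the result, which needs only $K/n\to0$ and a logarithmic moment, is new.

The idea that sign constraints can regularize is not ours. Meinshausen (2013) and Slawski and Hein (2013) developed it for high dimensional least squares, under conditions on a design that is independent of the noise. Those results do not apply here. The criterion is not convex, the regressors are generated by the noise, and they may have no mean. Their mechanism, an implicit bound on the $\ell_1$ norm, is also not enough: we shall see that this bound holds on both sides of the boundary.

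Section 2 defines the estimator and states the results. Section 3 gives examples, and Section 4 discusses the scope of the results. All proofs are in Section 5.

## 2 Estimation Method

Let $Y_t$ be the squared return and $\xi_t$ the squared standardized innovation. The model is
$$
Y_t=h_t\xi_t,\qquad h_t=\varphi_0+\sum_{k=1}^\infty\varphi_kY_{t-k}, \tag{1}
$$
where $\varphi_0>0$, $\varphi_k\ge0$ and $\bar\varphi:=\sum_{k\ge1}\varphi_k<\infty$. We work with the usual stationary solution, which is the smallest one (e.g. Douc et al., 2008):
$$
h_t=\varphi_0\Big(1+\sum_{j\ge1}\ \sum_{k_1,\dots,k_j\ge1}\varphi_{k_1}\cdots\varphi_{k_j}\,\xi_{t-k_1}\xi_{t-k_1-k_2}\cdots\xi_{t-k_1-\dots-k_j}\Big). \tag{2}
$$

**Condition 1.**

(i) The variables $(\xi_t)_{t\in\mathbb Z}$ are positive and independent identically distributed (i.i.d.), with unbounded support, $\mathbb E\xi_t=1$, and $\mathbb E\xi_t^{-s}<\infty$ for some $s>0$.

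(ii) The series (2) satisfies $\mathbb E\ln h_t<\infty$.

(iii) If $\bar\varphi\ge1$, there are constants $C_0$ and $k_0\ge1$ such that $\varphi_k\le C_0\varphi_j$ whenever $k\ge j\ge k_0$.

Part (i) holds for Gaussian and standardized Student innovations. Part (iii) is a weak form of monotonicity, implied by Assumption D in Robinson and Zaffaroni (2006). By (2), $\mathbb EY_t=\varphi_0/(1-\bar\varphi)$ if $\bar\varphi<1$, and $\mathbb EY_t=\infty$ otherwise. In particular, (ii) and (iii) impose nothing when $\bar\varphi<1$.

### 2.1 Estimation and Consistency

We use the sampling convention of Sancetta (2017). We observe $Y_t$ for $t\in I_n:=\{1-K,\dots,n\}$, so that there are $N=n+K$ observations. Throughout, $K=K_n$ is nonrandom and
$$
K\to\infty,\qquad K=O(n).
$$
Hence $K$ can be any fixed fraction, smaller than one, of the whole sample.

For $b=(b_0,b_1,\dots)$, write $h_t(b)=b_0+\sum_{k\ge1}b_kY_{t-k}$ and $|b|_1=\sum_{k\ge0}|b_k|$. Finite vectors are extended by zeros. Let $D(y)=y-1-\ln y\ge0$. Up to an additive term and a factor that do not depend on $b$, minus the Gaussian log likelihood is
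$$
L_n(b)=\frac1n\sum_{t=1}^nD\Big(\frac{Y_t}{h_t(b)}\Big).
$$
The estimator is any measurable choice of
$$
b_n=(b_{n,0},\dots,b_{n,K})\in\arg\min_{b\in[0,\infty)^{K+1}}L_n(b). \tag{3}
$$
A minimizer exists because $L_n(b)\to\infty$ as $|b|_1$ goes to zero or infinity.

The conditional variance need not have a mean, so we use a truncated relative error. With $r_t=h_t(b_n)/h_t$ and $d(r)=\min\{1,(r-1)^2\}$, define
$$
\Delta_n=\frac1n\sum_{t=1}^nd(r_t).
$$
Then $\Delta_n\to0$ means that the fitted variance is close to the true one at all but a vanishing fraction of dates.

**Theorem 1.** *Suppose that Condition 1 holds.*

1. *(Finite Variance, or Few Lags) If $\bar\varphi<1$ or $K/n\to0$, then $\Delta_n\to0$ and $\sum_{k\ge1}(b_{n,k}-\varphi_k)^2\to0$ almost surely.*
2. *(Integrated Case) If $\bar\varphi=1$, then $\Delta_n\to0$ and $\sum_{k\ge1}(b_{n,k}-\varphi_k)^2\to0$ in probability.*
3. *(Inconsistency) If $\bar\varphi>1$ and $\liminf K/n>0$, then for every $\epsilon>0$ there is a $c>0$ such that $\liminf_n\Pr(\Delta_n>c)\ge1-\epsilon$.*

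Point 1 does not restrict the decay of the coefficients when $\bar\varphi<1$. It also allows the returns to have infinite fourth moment.

Point 2 covers the boundary. The quantity behind Points 1 and 2 is an effective number of parameters,
$$
\mathrm{df}_n(b)=\sum_{k=1}^K\min\{1,M_nb_k\},\qquad M_n=\max_{t\in I_n}Y_t. \tag{4}
$$
A lag counts fully only if it can move the fitted variance by one unit on its own. We show that $\mathrm{df}_n(b_n)=o(n)$ implies consistency. We also show that the likelihood enforces this bound when $\bar\varphi\le1$.

Point 3 holds for every process in Condition 1 with $\bar\varphi>1$, and with probability as close to one as we like. For such processes, a single observation $Y_\tau$ is comparable to the sum of the whole sample. A tiny coefficient on lag $k$ then changes the fitted variance at date $\tau+k$, and changes little at most other dates. This gives one free parameter for each of a positive fraction of dates.

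The three points give the following characterization.

**Corollary 1.** *Under Condition 1, $\Delta_n\to0$ in probability if and only if $\bar\varphi\le1$ or $K/n\to0$.*

#### 2.1.1 Application to Forecasting and Estimated Persistence

Suppose that $\bar\varphi<1$. For nonrandom $b$, let $\mathcal R(b)=\mathbb E|h_t(b)-h_t|$. By the ergodic theorem, $\mathcal R(b_n)$ is the long run average error of the one step variance forecasts when the coefficients are frozen at date $n$. Two of the results below need more moments.

**Condition 2.** $\mathbb Ee^{s\xi_t}<\infty$ for some $s>0$, and $\mathbb EY_t^p<\infty$ for some $p>2$.

**Theorem 2.** *Suppose that Condition 1 holds and $\bar\varphi<1$.*

1. *(Forecasting) $\mathcal R(b_n)\to0$ almost surely.*
2. *(Rate) Under Condition 2, $\Delta_n=O_p\big(\sqrt{(\ln K)/n}+\sum_{k>K}\varphi_k^2\big)$.*
3. *(Spurious Integration) Suppose Condition 2, $\liminf K/n>0$, and $\sum_{k>K}\varphi_k^2=O(K^{-\delta})$ for some $\delta>0$. Then $b_{n,0}\to0$ and $\sum_{k=1}^Kb_{n,k}\to1$ in probability.*

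Point 1 shows that the good fit carries over to future observations.

Point 2 shows that superfluous lags enter the bound only through a logarithm. The rate is the one familiar from aggregation over a simplex (Tsybakov, 2003).

Point 3 says that the estimator replaces the intercept by an average of many lags, each with a small weight. This is harmless for forecasting, but the sum of the fitted coefficients says nothing about $\bar\varphi$. Spurious integration is known to arise from neglected parameter changes (Mikosch and Stărică, 2004, Hillebrand, 2005). Here it arises in a stationary and correctly specified model.

### 2.2 Choice of Constraint Beyond the Integrated Case

When $\bar\varphi>1$ and $K$ is proportional to $n$, some further constraint is needed. A bound on (4) always works. An ellipsoid need not work, despite its compactness.

**Corollary 2.**

1. *Add to (3) the constraint $\mathrm{df}_n(b)\le d_n$, where $d_n\to\infty$ and $d_n/n\to0$. Under Condition 1, the conclusions of Point 1 in Theorem 1 then hold for every value of $\bar\varphi$.*
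2. *Let $\lambda>1/2$ and $\liminf K/n>0$. There is a stationary Gaussian ARCH(1) process such that, for every $\rho>\varphi_1$, the conclusion of Point 3 in Theorem 1 still holds when the constraint $\sum_{k\ge1}k^{2\lambda}b_k^2\le\rho^2$ is added to (3).*

## 3 Examples

**Short Memory.** Let $h_t=\omega+\alpha Y_{t-1}+\beta h_{t-1}$ with $\omega>0$ and Gaussian innovations. Then $\varphi_k=\alpha\beta^{k-1}$. If $\mathbb E\ln(\beta+\alpha\xi_t)<0$, the process is strictly stationary and has a moment of some positive order (Nelson, 1990), so Condition 1 holds. With proportionally many lags, (3) is consistent exactly when $\alpha+\beta\le1$. The stationary region is much larger. For $\beta=0$ it extends to $\alpha\approx3.56$.

**Long Memory.** In the FIGARCH$(0,d,0)$ model, $1-\sum_{k\ge1}\varphi_kz^k=(1-z)^d$. The coefficients decrease and sum to one. Douc et al. (2008, Corollary 3) show that, for $d$ close enough to one, (2) has finite moments of all orders below one. Point 2 in Theorem 1 then applies. The estimator uses neither the value of $d$ nor the hyperbolic form of the weights.

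**No Memory.** For i.i.d. Gaussian returns, Theorem 2 applies with $\bar\varphi=0$. If $K=n$, the largest fitted lag coefficient goes to zero and the forecasts converge to the true constant variance. Nevertheless, the fitted lag coefficients sum to one in the limit.

## 4 Further Remarks

The proofs only use (1), so they apply to other positive series with this structure, such as durations (Engle and Russell, 1998). The criterion is not convex, and we do not address its computation. Theorem 1 holds, with the same proof, for any estimator whose criterion is within a nonrandom $o(1)$ of the minimum.

Some questions are not settled here. We do not treat $K/n\to\infty$, and we do not prove a lower bound for the rate in Theorem 2. The forecasting result assumes $\bar\varphi<1$ and concerns an average over future dates, rather than the single date $n+1$. Finally, Point 3 in Theorem 1 concerns the fitted variances. It does not say that individual coefficients are inconsistent.

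## 5 Proofs

Write $\mathbb P_nf_t=n^{-1}\sum_{t=1}^nf_t$, $\mathcal F_t=\sigma(\xi_u:u\le t)$ and $\bar D=\mathbb ED(\xi_t)=-\mathbb E\ln\xi_t<\infty$. Fix $C_1$ such that $N\le C_1n$. The symbol $\lesssim$ denotes inequality up to a constant that does not depend on $n$, the date or the lag. If $f_t=f(\xi_t,\xi_{t-1},\dots)$ is integrable, the ergodic theorem in both directions of time gives
$$
\max_{\text{intervals }T\subseteq I_n}\Big|\sum_{t\in T}(f_t-\mathbb Ef_t)\Big|=o(n)\quad\text{a.s.} \tag{5}
$$
In particular, $\mathbb P_nf_{t-k}\to\mathbb Ef_t$ uniformly in $0\le k\le K$.

When $\bar\varphi\ge1$ we need to bound the influence of the past. Let $V_s=\varphi_0+\sum_{j\ge1}(\sup_{k\ge j}\varphi_k)Y_{s+1-j}$. This sequence is stationary and $\mathcal F_s$-measurable, and it is finite by Condition 1(iii). For $t>s$,
$$
h_t=m_{s,t}+\sum_{s<u<t}\varphi_{t-u}Y_u,\qquad m_{s,t}:=\varphi_0+\sum_{u\le s}\varphi_{t-u}Y_u\in[\varphi_0,V_s]. \tag{6}
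$$

### 5.1 Proof of Theorem 1

We first derive bounds on the estimator and on the data. We then prove consistency and inconsistency in turn.

#### 5.1.1 Preliminary Bounds

Let $\varphi^J=(\varphi_0,\dots,\varphi_J)$ and $h_t^J=h_t(\varphi^J)$. The next proof uses several innovations to control a ratio of variances, as in Berkes et al. (2003).

**Lemma 1.** *As $J\to\infty$, $\epsilon_J:=\mathbb E(h_t/h_t^J)-1\to0$.*

**Proof.** The ratio decreases to one, so it suffices to show that it is integrable for some $J$. This is clear if $\bar\varphi<1$, or if only finitely many coefficients are nonzero. Otherwise, Condition 1(iii) implies that $\varphi_j>0$ for all $j\ge k_0$.

Take an integer $q\ge1/s$, with $s$ as in Condition 1(i), and let $J=2k_0+q$. If $k_0\le j<k_0+q$ and $k>J$, then $\varphi_k\le C_0\varphi_{k-j}$. Hence $h_t-h_t^J\le C_0h_{t-j}$, while $h_t^J\ge\varphi_j\xi_{t-j}h_{t-j}$. Taking the geometric mean over these $q$ values of $j$,
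$$
\frac{h_t-h_t^J}{h_t^J}\lesssim\prod_{j=k_0}^{k_0+q-1}\xi_{t-j}^{-1/q},
$$
which is integrable. ∎

Because $h_t^J\le h_t$, for every $u\ge0$ we have
$$
D\Big(\frac{Y_t}{h_t^J+u}\Big)\le D\Big(\frac{Y_t}{h_t+u}\Big)+\xi_t\Big(\frac{h_t}{h_t^J}-1\Big). \tag{7}
$$
The last term has mean $\epsilon_J$. Set $u=0$, use $L_n(b_n)\le L_n(\varphi^J)$ for large $n$, and let $J\to\infty$. This gives
$$
\limsup_nL_n(b_n)\le\bar D\quad\text{a.s.} \tag{8}
$$
The proof of Points 1 and 2 uses no other property of $b_n$, apart from nonnegativity.

**Lemma 2.** *There is a constant $B$ such that, almost surely, $|b_n|_1\le B$ eventually. If $\bar\varphi\ge1$, then also*
$$
\omega_n:=\frac1n\sum_{k=1}^K\min\{1,nb_{n,k}\}\to0\quad\text{a.s.}
$$

**Proof.** For $y>0$, $\ln(1+y)\le D(Y_t/y)+2+|\ln Y_t|$. By (8), there is a constant $B_0$ such that eventually
$$
\mathbb P_n\ln(1+h_t(b_n))\le B_0. \tag{9}
$$
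Concavity of the logarithm gives $\ln h_t(b)\ge\ln|b|_1+\sum_{k\ge1}(b_k/|b|_1)\ln Y_{t-k}$. Average over $t$ and use (5) and (9) to obtain the first statement.

For the second, fix $x>0$ and put $\mu_x=\mathbb E(Y_t\wedge x)$. Define
$$
v_t=\frac1n\sum_{k=1}^K\min\{1,nb_{n,k}\}(Y_{t-k}\wedge x)\le h_t(b_n).
$$
By (5), eventually $\max_{1\le t\le n}v_t\le2C_1\mu_x$ and $\mathbb P_nv_t\ge\omega_n\mu_x/2$. On $[0,2C_1\mu_x]$ the function $\ln(1+v)$ lies above its chord. Hence (9) gives
$$
B_0\ge\frac{\omega_n\ln(1+2C_1\mu_x)}{4C_1}
$$
eventually. When $\bar\varphi\ge1$, $\mu_x\to\infty$ as $x\to\infty$, and the result follows. ∎

**Lemma 3.** *If $\bar\varphi<1$, then $M_n=o(n)$ almost surely. If $\bar\varphi=1$, then $M_n=O_p(n)$.*

**Proof.** The first statement is (5) for intervals of length one. Let $\bar\varphi=1$. For $0\le t\le N$, define
$$
U_t=\sum_{u=t+1}^Nm_{0,u}+\sum_{u=1}^tY_u\sum_{k>t-u}\varphi_k.
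$$
By (6), $U_t-U_{t-1}=Y_t-h_t$. Conditionally on $\mathcal F_0$, $(U_t)$ is therefore a nonnegative martingale. Moreover, $U_0\le NV_0$, and $Y_t\le U_t$ for $t\ge1$. The maximal inequality gives
$$
\Pr\Big(\max_{1\le t\le N}Y_t>xN\Big)\le\mathbb E\min\{1,V_0/x\}.
$$
The bound goes to zero as $x\to\infty$, and stationarity completes the proof. ∎

#### 5.1.2 Consistency

The main step is a uniform law of large numbers over vectors with small $\mathrm{df}_n$. A net built from the observed regressors would not be predictable. We avoid this problem by listing all possible positions and approximate sizes of the large observations. The logarithmic moment makes the list short enough.

**Lemma 4.** *Let $F_t(y,z)$, $y,z\ge0$, be jointly measurable random functions determined by $\mathcal F_{t-1}$. Suppose that, for a constant $\bar y$,*
$$
|F_t|\le1,\qquad|F_t(y,z)-F_t(y',z)|\le|y\wedge\bar y-y'\wedge\bar y|,\qquad\int F_t(y,z)\Pr(\xi_0\in dz)=0.
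$$
*For every $\delta>0$ there is an $\omega>0$ such that, almost surely,*
$$
\limsup_n\ \sup\big\{|\mathbb P_nF_t(h_t(b),\xi_t)|:\ b\in[0,\infty)^{K+1},\ |b|_1\le B,\ \mathrm{df}_n(b)\le\omega n\big\}\le\delta.
$$

**Proof.** Let $a,\omega\in(0,1)$ be small constants, to be chosen in this order. Put $\gamma=4\sqrt\omega$.

*Reduction to sparse vectors.* Fix the data and a vector $b$ as in the statement. Let $\beta=\sqrt\omega/M_n$. Independently for each $k\ge1$ with $b_k<\beta$, replace $b_k$ by $\beta$ with probability $b_k/\beta$, and by zero otherwise. Call the result $\tilde b$.

The mean of $|\tilde b|_1$ is at most $B$. The mean number of nonzero lag coefficients is $\sum_{k\ge1}\min\{1,b_k/\beta\}\le\mathrm{df}_n(b)/\sqrt\omega\le\sqrt\omega\,n$. The variable $h_t(\tilde b)$ has mean $h_t(b)$ and variance at most
$$
\sum_{k\ge1}\beta b_kY_{t-k}^2\le\sqrt\omega\,h_t(b).
$$
Hence $\big(h_t(\tilde b)^{1/2}-h_t(b)^{1/2}\big)^2$ has mean at most $\sqrt\omega$. Also, $|y\wedge\bar y-y'\wedge\bar y|\le2\bar y^{1/2}|\sqrt y-\sqrt{y'}|$. By three applications of Markov's inequality, some realization has $|\tilde b|_1\le4B$, has at most $\gamma n$ nonzero lag coefficients, and satisfies
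$$
\mathbb P_n|h_t(\tilde b)\wedge\bar y-h_t(b)\wedge\bar y|\le8\bar y^{1/2}\omega^{1/4}. \tag{10}
$$

*Large observations.* Let $j_t=\lceil a^{-1}\ln^+(Y_t/x)\rceil$. Since $\mathbb E\ln^+Y_t<\infty$, we can choose $x\ge1$ such that $\mathbb Ej_t<\gamma/C_1$. By (5), $(j_t)_{t\in I_n}$ eventually belongs to the set $\mathcal J_n$ of nonnegative integer sequences on $I_n$ with sum at most $\gamma n$. For $j\in\mathcal J_n$, put $q_t(j)=xe^{aj_t}1\{j_t>0\}$. For the realized sequence,
$$
Y_t1\{Y_t>x\}\le q_t(j)\le e^aY_t1\{Y_t>x\}. \tag{11}
$$
Let $\mathcal U_n$ be the set of vectors $(u_1,\dots,u_n)$ of the form
$$
u_t=a\Big\lfloor a^{-1}\min\Big\{\bar y,\ \sum_{k=1}^Kv_kq_{t-k}(j)\Big\}\Big\rfloor,
$$
where $j\in\mathcal J_n$ and $v\ge0$ has at most $\gamma n$ nonzero entries. This set is not random.

To count it, fix $j$ and the support of $v$. Then $u$ is determined by which of at most $n\bar y/a$ affine inequalities hold, in at most $\gamma n$ variables. By linear dependence, $l+1$ affine inequalities in $l$ variables cannot produce all $2^{l+1}$ patterns. Sauer's lemma therefore bounds the number of patterns by $\sum_{i\le\gamma n}\binom{Cn}{i}\le(eC/\gamma)^{\gamma n}$, for an integer $C$ that depends only on $a$, $\bar y$ and $C_1$. The same bound holds for the number of supports, and for $|\mathcal J_n|=\binom{N+\lfloor\gamma n\rfloor}{\lfloor\gamma n\rfloor}$. Thus
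$$
|\mathcal U_n|\le(eC/\gamma)^{3\gamma n}. \tag{12}
$$

*Small observations.* Put $\underline h_t(b)=b_0+\sum_{k\ge1}b_kY_{t-k}1\{Y_{t-k}\le x\}$. We use Maurey's sampling argument (Pisier, 1981). Let $\mathcal G_m$ be the set of averages of $m$ vectors, each of which is zero or $4B$ times a coordinate vector of $\mathbb R^{K+1}$. Then $|\mathcal G_m|\le(K+2)^m$.

Any nonnegative vector of $\ell_1$ norm at most $4B$ is the mean of a random $b^\circ\in\mathcal G_m$ whose $m$ terms are i.i.d. Given the data, $\underline h_t(b^\circ)$ has variance at most $(4Bx)^2/m$. Take $m=\lceil(4Bx/a)^2\rceil$. Then some $b^\circ\in\mathcal G_m$ satisfies $\mathbb P_n|\underline h_t(b^\circ)-\underline h_t(\tilde b)|\le a$. By (11), eventually there is also a $u\in\mathcal U_n$ such that
$$
\mathbb P_n\big|h_t(\tilde b)\wedge\bar y-(\underline h_t(b^\circ)+u_t)\wedge\bar y\big|\le2a+(e^a-1)\bar y. \tag{13}
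$$

*Union bound.* For fixed $(b^\circ,u)$, the variables $F_t(\underline h_t(b^\circ)+u_t,\xi_t)$ are martingale differences bounded by one. By Azuma's inequality, their average exceeds $a$ in absolute value with probability at most $2e^{-na^2/2}$. Choose $\omega$ so small that (12) is at most $e^{na^2/4}$. The size of $\mathcal G_m$ is polynomial in $n$. By the Borel–Cantelli lemma, eventually none of these averages exceeds $a$ in absolute value.

By (10) and (13), the limit superior in the statement is at most $3a+(e^a-1)\bar y+8\bar y^{1/2}\omega^{1/4}$. This is less than $\delta$ for small $a$ and $\omega$. ∎

**Lemma 5.** *On an event of probability one, the following holds. Along any subsequence for which $\mathrm{df}_n(b_n)/n\to0$, we have $\Delta_n\to0$ and $\sum_{k\ge1}(b_{n,k}-\varphi_k)^2\to0$.*

**Proof.** We use Lemma 4 and (5) only countably many times, so one null set suffices. All limits are along the given subsequence.

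*Fitted variances.* For integer $A\ge1$, define
$$
G_A(r,z)=\min\{D(z/r),A\}\,1\{1/A\le z\le A\},\qquad\bar G_A(r)=\mathbb EG_A(r,\xi_0).
$$
Uniformly in $z$, the function $G_A$ is bounded, Lipschitz in $r$, and constant for $r$ near zero and near infinity. The functions $\bar G_A$ are continuous on $[0,\infty]$. As $A\to\infty$ they increase to $\bar D+D(1/r)$, and $D(1/r)\ge d(r)/6$. Apply Dini's theorem to $\min\{\bar G_A,\bar D+d/6\}$. For any $\delta>0$ and all large $A$, this gives
$$
\bar G_A(r)\ge\bar D+d(r)/6-\delta\quad\text{for all }r.
$$
Because $h_t\ge\varphi_0$, Lemma 4 applies to a constant multiple of $1\{h_t\le A\}[G_A(y/h_t,z)-\bar G_A(y/h_t)]$. Hence
$$
L_n(b_n)\ge\mathbb P_n1\{h_t\le A\}G_A(r_t,\xi_t)\ge\bar D+\frac{\Delta_n}6-\delta-(\bar D+1)\Pr(h_0>A)-o(1).
$$
Let $A\to\infty$ and $\delta\to0$, and compare with (8). This gives $\Delta_n\to0$.

*Fixed lags.* Call an array $f_{n,t}$ negligible if $\mathbb P_n\min\{1,|f_{n,t}|\}\to0$. Since $\Delta_n\to0$, the array $h_t(b_n)-h_t$ is negligible. We show by induction that $b_{n,k}\to\varphi_k$ for each $k\ge1$.

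Suppose that this holds for all smaller lags, and that $b_{n,k}-\varphi_k\to\alpha\ne0$ along a further subsequence. With $b^{[k]}=(b_0,b_{k+1},b_{k+2},\dots)$,
$$
h_{t+k}(b)=\sum_{j=1}^kb_jY_{t+k-j}+h_t(b^{[k]}).
$$
Hence $\alpha h_t\xi_t+h_t(b_n^{[k]})-h_t(\varphi^{[k]})$ is negligible. For rational $\alpha'$ with $|\alpha'|\ge|\alpha|/2$, put
$$
f_t(y,z)=1\{h_t+h_t(\varphi^{[k]})\le A,\ z\le A\}\min\big\{1,|\alpha'h_tz+y-h_t(\varphi^{[k]})|\big\}.
$$
Then
$$
\limsup\mathbb P_nf_t(h_t(b_n^{[k]}),\xi_t)\le\mathbb E\min\{1,|\alpha-\alpha'|Y_0\}. \tag{14}
$$
Passing from $b_n$ to $b_n^{[k]}$ increases neither the $\ell_1$ norm nor $\mathrm{df}_n$. By Lemma 4, we can integrate out $\xi_t$ on the left of (14), with an error $o(1)$. The triangle inequality, applied to two independent values of $z$, then bounds the left side below by
$$
\tfrac12\Pr\big(h_0+h_0(\varphi^{[k]})\le A\big)\ \mathbb E\big[\min\{1,|\alpha|\varphi_0|\xi_0-\xi_1|/2\}\,1\{\xi_0\vee\xi_1\le A\}\big].
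$$
For large $A$ this is positive, and it does not depend on $\alpha'$. Letting $\alpha'\to\alpha$ contradicts (14).

*Remote lags.* Fix $x>0$ and let $\pi=\Pr(Y_0>x)$, which is positive because $\xi_0$ is unbounded. Take any $J$ with $\Pr(h_0-h_0^J>1)<\pi/2$. The array $b_{n,0}+\sum_{k>J}b_{n,k}Y_{t-k}$ differs negligibly from $\varphi_0+h_t-h_t^J$. Eventually, it exceeds $\varphi_0+2$ at fewer than $\pi n/2$ dates.

By (5), eventually every lag $k\le K$ has $Y_{t-k}>x$ at more than $\pi n/2$ dates. It follows that $\sup_{k>J}b_{n,k}\le(\varphi_0+2)/x$. Since $x$ and $J$ can be arbitrarily large, $\sup_{k\ge1}|b_{n,k}-\varphi_k|\to0$. The $\ell_1$ norms are bounded, so convergence also holds under the Euclidean norm. ∎

We can now prove Points 1 and 2. By Lemma 2, eventually $\mathrm{df}_n(b_n)\le\min\{K,BM_n\}$. Under the assumptions of Point 1, this is $o(n)$ almost surely by Lemma 3, and Lemma 5 applies.

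If $\bar\varphi=1$, Lemmas 2 and 3 give
$$
\mathrm{df}_n(b_n)/n\le\max\{1,M_n/n\}\,\omega_n=o_p(1).
$$
Every subsequence has a further subsequence along which this convergence is almost sure. Lemma 5 then proves Point 2.

#### 5.1.3 Inconsistency

Let $S_n=\sum_{t\in I_n}Y_t$. For i.i.d. variables with regularly varying tails of index below one, the largest term is comparable to the sum (Darling, 1952). We derive the same property directly from $\bar\varphi>1$, with no information on the tail.

**Lemma 6.** *Suppose that $\bar\varphi>1$. For every $\epsilon>0$ there is a $c>0$ such that the following holds for large $n$, with probability at least $1-\epsilon$. Some $\tau\in I_n$, at distance at least $cn$ from both ends of $I_n$, satisfies $Y_\tau\ge cS_n$.*

**Proof.** *The process without a past.* For $1\le t\le l$, define
$$
h_t^\circ=\varphi_0+\sum_{k=1}^{t-1}\varphi_kY_{t-k}^\circ,\qquad Y_t^\circ=h_t^\circ\xi_t,\qquad H=\sum_{t=1}^lh_t^\circ,\qquad R=\frac{\max_th_t^\circ}{H}.
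$$
We first show that $1/R$ is tight, uniformly in $l$.

Choose $J$ such that $\bar\varphi_J:=\sum_{k=1}^J\varphi_k>1$. Choose $A$ such that $c_0:=\mathbb E(\xi_0\wedge A)-1/\bar\varphi_J>0$. Put $g(z)=z\wedge A-\mathbb E(\xi_0\wedge A)$. Summing the recursion gives
$$
H\ge\bar\varphi_J\sum_{t\le l-J}Y_t^\circ. \tag{15}
$$
Each of the last $J$ terms $h_t^\circ(\xi_t\wedge A)$ is at most $ARH$. Therefore
$$
\frac1H\sum_{t=1}^lh_t^\circ g(\xi_t)\le-c_0+JAR. \tag{16}
$$
We show that the left side is nearly centered on the event that $R$ is small.

For $a\in(0,1)$, let $\chi(R)$ equal one for $R\le a^2$, equal zero for $R\ge a$, and be linear in $\ln R$ in between. Put $\Psi=\chi(R)/H$. Fix $t$, replace $\xi_t$ by an independent copy $\xi_t'$, and mark the resulting quantities by a prime. For $u\le t$, $h_u^\circ$ is unchanged. For $u>t$, it changes by $(\xi_t'-\xi_t)h_t^\circ Z_{t,u}$, where
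$$
Z_{t,u}=\sum_{j\ge1}\ \sum_{t=t_0<t_1<\dots<t_j=u}\ \prod_{i=1}^j\varphi_{t_i-t_{i-1}}\prod_{i=1}^{j-1}\xi_{t_i}.
$$
The variable $W_t=\sum_{u>t}Z_{t,u}$ is a nondecreasing function of $(\xi_u)_{u>t}$. Reversing time in (2) shows that it has the law of $\bar\varphi h_0/\varphi_0$. In particular, it is finite.

On the event $\{\xi_t\le\xi_t'\}$, we have $H\le H'\le H(1+R\xi_t'W_t)$. On the same event, $\max_uh_u^\circ$ is multiplied by a factor between one and $1+\xi_t'W_t$. Hence $|\ln(R'/R)|\le\xi_t'W_t$. Write
$$
\Psi-\Psi'=\chi(R)\Big(\frac1H-\frac1{H'}\Big)+\frac{\chi(R)-\chi(R')}{H'}.
$$
Both $\Psi$ and $\Psi'$ lie in $[0,1/H]$. On this event we therefore have
$$
|\Psi-\Psi'|\le H^{-1}\min\{1,\delta_a\xi_t'W_t\},\qquad\delta_a:=a+\frac1{\ln(1/a)}.
$$
The variable $h_t^\circ\Psi'$ is independent of $\xi_t$, so $\mathbb Eh_t^\circ\Psi'g(\xi_t)=0$. Using $|g|\le A$ and the symmetry between $\xi_t$ and $\xi_t'$,
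$$
|\mathbb Eh_t^\circ\Psi g(\xi_t)|\le A\,\mathbb Eh_t^\circ|\Psi-\Psi'|\le2A\,\mathbb E\Big[\frac{h_t^\circ}H\min\{1,\delta_a\xi_t'W_t\}\Big].
$$
Given $\mathcal F_t$ and $\xi_t'$, the first factor in the last expectation is nonincreasing in $(\xi_u)_{u>t}$, and the second is nondecreasing. Such functions of independent variables are nonpositively correlated (Harris, 1960). The display is thus at most $2Ae_a\mathbb E(h_t^\circ/H)$, where $e_a=\mathbb E\min\{1,\delta_a\xi_0'W_0\}\to0$ as $a\to0$.

Sum over $t$ and use (16). For $a<c_0/(2JA)$,
$$
\Pr(R\le a^2)\le\mathbb E\chi(R)\le4Ae_a/c_0.
$$
This proves that $1/R$ is tight, uniformly in $l$.

Let $S^\circ$ and $M^\circ$ be the sum and the maximum of $Y_1^\circ,\dots,Y_l^\circ$. By (15), $S^\circ\le H+JM^\circ$. Also, $RH\le\varphi_0+\bar\varphi M^\circ$ and $M^\circ\ge\varphi_0\xi_1$. Hence
$$
S^\circ/M^\circ\le J+(\xi_1^{-1}+\bar\varphi)/R,
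$$
which is tight, uniformly in $l$.

*The stationary process.* Fix an integer $q\ge\max\{3,4/\epsilon\}$. Starting at $1-K$, cover $I_n$ by $q$ consecutive blocks of length $l=\lceil N/q\rceil$. Run the process without a past in each block, using the innovations of that block. These $q$ processes are i.i.d. If a block starts at date $s+1$, then (6) and induction give
$$
Y_t^\circ\le Y_t\le(V_s/\varphi_0)Y_t^\circ
$$
throughout the block.

By exchangeability, with probability at least $1-2/q$ the largest of the $q$ sums $S^\circ$ is attained in a block other than the first and the last. By tightness, there is a constant $C$ that bounds $V_s/\varphi_0$ and $S^\circ/M^\circ$ in all $q$ blocks, with probability at least $1-\epsilon/2$. When both events occur, let $\tau$ maximize $Y_t^\circ$ in that interior block. Then $S_n\le qC^2Y_\tau$, and $\tau$ is at distance at least $l-q$ from both ends of $I_n$. ∎

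We now prove Point 3. Let $\eta_t=(\xi_t-1)/h_t$ and $\iota_t=1\{\xi_t>1\}$. We claim that
$$
\max_{0<|j|<n}\ \max_{\text{intervals }T\subseteq[1,n]}\Big|\sum_{t\in T}\eta_t\iota_{t-j}\Big|=o(n)\quad\text{a.s.} \tag{17}
$$
Replace $\eta_t$ by the bounded variable $\eta_t^A=[\xi_t\wedge A-\mathbb E(\xi_t\wedge A)]/h_t$. This changes every sum by at most $n\mathbb E|\eta_0-\eta_0^A|+o(n)$, and the expectation goes to zero as $A\to\infty$.

For $j>0$, the terms $\eta_t^A\iota_{t-j}$ are bounded martingale differences. For $j<0$, write them as $\eta_t^A(\iota_{t-j}-\mathbb E\iota_0)+\eta_t^A\mathbb E\iota_0$. The two parts are bounded martingale differences for the filtrations $(\mathcal F_{t-j})_t$ and $(\mathcal F_t)_t$, respectively. Azuma's inequality, a union bound over $O(n^3)$ sums and the Borel–Cantelli lemma prove (17).

Work on the event in Lemma 6. The interval $T=\{t\in[1,n]:1\le t-\tau\le K\}$ has $\min\{n,K,n-\tau,\tau+K\}$ elements. Since $\liminf K/n>0$, this is at least a constant multiple of $n$. Define $v\in[0,\infty)^{K+1}$ by
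$$
v_0=0,\qquad v_k=\frac{\iota_{\tau+k}\,1\{\tau+k\in T\}}{S_n}\quad(1\le k\le K). \tag{18}
$$
Then $0\le h_t(v)\le1$ for $1\le t\le n$, and
$$
\sum_{t=1}^n\eta_th_t(v)=\sum_{j:\ \tau+j\in I_n}\frac{Y_{\tau+j}}{S_n}\sum_{t\in[1,n]\cap(T+j)}\eta_t\iota_{t-j}.
$$
The weights $Y_{\tau+j}/S_n$ sum to one, so the terms with $j\ne0$ contribute $o(n)$ by (17). The term with $j=0$ has weight at least $c$. By (5), its inner sum is $|T|\,\mathbb Eh_0^{-1}\,\mathbb E(\xi_0-1)^++o(n)$. Hence there is a constant $c_1>0$ such that $\mathbb P_n\eta_th_t(v)\ge c_1$ with probability at least $1-\epsilon-o(1)$.

For $y\ge0$, $D(z/(1+y))\le D(z)-(z-1)y+zy^2$. Apply this with $z=\xi_t$ and $y=\theta h_t(v)/h_t$, where $\theta=c_1\varphi_0^2/2$. Together with (7), it gives, on the same event,
$$
L_n(b_n)\le L_n(\varphi^J+\theta v)\le\bar D+\epsilon_J-\theta c_1+\frac{\theta^2}{\varphi_0^2}+o(1)=\bar D+\epsilon_J-\frac{c_1^2\varphi_0^2}4+o(1). \tag{19}
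$$
On the other hand, the function $G_A$ in the proof of Lemma 5 is bounded and Lipschitz in $r$. For a constant $C_A$,
$$
L_n(b_n)\ge\mathbb P_nG_A(r_t,\xi_t)\ge\bar G_A(1)-C_A\Delta_n^{1/2}-o(1).
$$
Choose $J$ and $A$ so large that $\epsilon_J+\bar D-\bar G_A(1)<c_1^2\varphi_0^2/8$. The last two displays then bound $\Delta_n$ below by a positive constant, with probability at least $1-\epsilon-o(1)$. This proves Point 3.

### 5.2 Proof of Theorem 2

Let $\mu=\mathbb EY_t=\varphi_0/(1-\bar\varphi)$.

#### 5.2.1 Forecasting

Write
$$
h_t(b_n)-h_t=\alpha_n+\sum_{k\ge1}(b_{n,k}-\varphi_k)(Y_{t-k}-\mu),\qquad\alpha_n:=b_{n,0}+\mu\sum_{k\ge1}b_{n,k}-\mu.
$$
By (5) and Lemma 2, $\alpha_n=\mathbb P_n(h_t(b_n)-h_t)+o(1)$. For $x\ge1$, eventually
$$
\mathbb P_n(h_t(b_n)-Bx)^+\le B\max_{k\le K}\mathbb P_n(Y_{t-k}-x)^+\to B\,\mathbb E(Y_0-x)^+.
$$
The limit is small for large $x$, and so is that of $\mathbb P_n(h_t-Bx)^+$. The array $h_t(b_n)-h_t$ is negligible by Theorem 1. Hence $\mathbb P_n|h_t(b_n)-h_t|\to0$, and
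$$
\alpha_n\to0\quad\text{a.s.} \tag{20}
$$
Approximate $Y_t$ to within $\delta$ in $L_1$ by a bounded function of finitely many innovations. For any nonrandom summable $v$, this gives
$$
\mathbb E\Big|\sum_{k\ge1}v_k(Y_{t-k}-\mu)\Big|\le2\delta|v|_1+C_\delta\Big(\sum_{k\ge1}v_k^2\Big)^{1/2}.
$$
Evaluate this bound at $v=b_n-\varphi$. Theorem 1, Lemma 2 and (20) prove Point 1.

#### 5.2.2 The Rate

Under Condition 2, the variables $\nu_t=Y_t-h_t$ are square integrable martingale differences. Inverting (1) gives
$$
Y_t-\mu=\sum_{j\ge0}\psi_j\nu_{t-j},\qquad\psi_j\ge0,\qquad\sum_j\psi_j=\frac1{1-\bar\varphi}. \tag{21}
$$
By Minkowski's inequality,
$$
\mathbb E\Big(\sum_kv_k(Y_{t-k}-\mu)\Big)^2\lesssim\sum_kv_k^2. \tag{22}
$$
Define the excess loss $\ell(r,z)=D(z/r)-D(z)=D(1/r)+(z-1)(1/r-1)$.

*Upper bound on the excess loss.* Let $b^*=(\varphi_0+\mu\sum_{k>K}\varphi_k,\varphi_1,\dots,\varphi_K)$ and $y_t=h_t/h_t(b^*)-1$. By (22), $\mathbb Ey_t^2\lesssim\sum_{k>K}\varphi_k^2$. Moreover, $1+y_t\ge\varphi_0/\mu$. Hence, for a constant $C$,
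$$
\ell(h_t(b^*)/h_t,\xi_t)=\xi_ty_t-\ln(1+y_t)\le(\xi_t-1)y_t+Cy_t^2.
$$
The first term on the right is a martingale difference. Since $L_n(b_n)\le L_n(b^*)$,
$$
\mathbb P_n\ell(r_t,\xi_t)\le O_p\Big(n^{-1}+\sum_{k>K}\varphi_k^2\Big). \tag{23}
$$

*A smooth lower bound.* Choose $\underline r\in(0,1/4]$ such that $\mathbb E\ln^+(\underline r/\xi_0)\le1/48$. Let $\sigma$ be a smooth function on $[0,\infty)$ with $\sigma(r)=r$ for $r\ge\underline r$, and $\max\{r,\underline r/2\}\le\sigma(r)\le\underline r$ otherwise. Let $\chi_1$ be smooth, with values in $[0,1]$, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. Define
$$
\Gamma(r,z)=\ell(\sigma(r),z)-\chi_1(r)\ln^+(\underline r/z)-\frac1{24}\frac{(r-1)^2}{1+(r-1)^2}.
$$
For $r<\underline r$, the difference $D(z/\sigma(r))-D(z/r)$ is nonpositive if $z\ge\sigma(r)$, and is at most $\ln^+(\underline r/z)$ otherwise. Therefore
$$
\ell(r,z)\ge\Gamma(r,z)+d(r)/48. \tag{24}
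$$
Put $\zeta(z)=1+z+|\ln z|$. Using $D(1/\sigma(r))\ge d(r)/6$ and $\chi_1\le4d$, we have, uniformly in $r\ge0$,
$$
\mathbb E\Gamma(r,\xi_0)\ge\frac{d(r)}{24},\qquad|\Gamma(r,z)-\mathbb E\Gamma(r,\xi_0)|\lesssim d(r)^{1/2}\zeta(z),\qquad|\partial_r^2\Gamma(r,z)|\lesssim\zeta(z).
$$
By Conditions 1 and 2, $\zeta(\xi_0)$ has an exponential moment. For small $\theta>0$, the first two bounds give $\mathbb Ee^{-\theta\Gamma(r,\xi_0)}\le\exp\{(-\theta/24+C\theta^2)d(r)\}$. Fix $\theta$ so that this is at most one for all $r$.

Let $\mathcal G_m$ be as in the proof of Lemma 4. For each $b\in\mathcal G_m$, successive conditioning shows that $\exp\{-\theta n\mathbb P_n\Gamma(h_t(b)/h_t,\xi_t)\}$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-(K+2)^{-m}$,
$$
\min_{b\in\mathcal G_m}\mathbb P_n\Gamma(h_t(b)/h_t,\xi_t)\ge-\frac{2m\ln(K+2)}{\theta n}.
$$
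Represent $b_n$ as the mean of a random $b^\circ\in\mathcal G_m$ with i.i.d. terms. Expand $\Gamma$ to second order around $r_t$ and average over $b^\circ$. The linear term vanishes, so
$$
\min_{b\in\mathcal G_m}\mathbb P_n\Gamma(h_t(b)/h_t,\xi_t)\le\mathbb P_n\Gamma(r_t,\xi_t)+\frac Cm\max_{1\le k\le K}\mathbb P_n\zeta(\xi_t)(1+Y_{t-k}^2).
$$
The last maximum is $O(1)$ almost surely, by Hölder's inequality, (5) and $p>2$. Take $m=\lceil(n/\ln K)^{1/2}\rceil$ and combine the last two displays with (23) and (24). This proves Point 2.

#### 5.2.3 Spurious Integration

By (20), it suffices to show that $\Pr(b_{n,0}\ge c)\to0$ for every $c>0$. Let $X$ be the $n\times K$ matrix with entries $Y_{t-k}-\mu$. Put $Q=X^T\eta$, where $\eta_t=(\xi_t-1)/h_t$ as before. We show that $\sum_k|Q_k|$ is too small on the event $\{b_{n,0}\ge c\}$.

*The norm of $X$.* The matrix $X$ is a submatrix of the $N\times N$ circulant generated by $(Y_t-\mu)_{t\in I_n}$. Its operator norm is therefore at most the maximum of $|\sum_{t\in I_n}(Y_t-\mu)e^{it\omega}|$ over the $N$ Fourier frequencies.

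Martingale differences $f_t$ with values in $\ell_q$, $q\ge2$, satisfy $\mathbb E|\sum_tf_t|_q^2\le(q-1)\sum_t\mathbb E|f_t|_q^2$ (e.g. Pinelis, 1994). Apply this, with $q=2\vee\ln N$, to the real and imaginary parts of the vectors $(\nu_{t-j}e^{it\omega})_\omega$. By (21), $\|X\|=O_p(\sqrt{n\ln n})$.

*Upper bound.* Work on $\{b_{n,0}\ge c\}$ and put $w_t=(Y_t-h_t(b_n))/h_t(b_n)^2$. The first order conditions for (3) give $\sum_tw_t=0$, and $\sum_tw_tY_{t-k}\le0$ for $1\le k\le K$. Hence every entry of $X^Tw$ is nonpositive.

Because $h_t(b_n)\ge c$ and $h_t\ge\varphi_0$, we have $|w_t-\eta_t|\lesssim(1+Y_t)d(r_t)^{1/2}$. Hölder's inequality and Point 2 give
$$
\mathbb P_n(w_t-\eta_t)^2=O_p\big(\Delta_n^{1-2/p}\big)=o_p(1/\ln n).
$$
Therefore
$$
\sum_kQ_k^+\le|X^T(\eta-w)|_1\le K^{1/2}\|X\|\,|\eta-w|_2=o_p(n^{3/2}).
$$
Also, $\sum_kQ_k$ is a sum of martingale differences, with variance $O(nK)$ by (22). Since $|Q_k|=2Q_k^+-Q_k$,
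$$
1\{b_{n,0}\ge c\}\sum_{k=1}^K|Q_k|=o_p(n^{3/2}). \tag{25}
$$

*Lower bound.* Each $Q_k$ is the sum of the martingale differences $\eta_t(Y_{t-k}-\mu)$. These are dominated by $|\xi_t-1||Y_{t-k}-\mu|/\varphi_0$, which is square integrable and has a law that does not depend on $k$. Hence the Lindeberg condition holds uniformly in $k$.

The average conditional variance is $\mathrm{Var}(\xi_0)\,\mathbb P_nh_t^{-2}(Y_{t-k}-\mu)^2$. By the Cauchy–Schwarz inequality and $h_t\ge\varphi_0$,
$$
0<\frac{(\mathbb E|Y_0-\mu|)^2}{\mathbb Eh_0^2}\le\mathbb Eh_t^{-2}(Y_{t-k}-\mu)^2\le\frac{\mathrm{Var}(Y_0)}{\varphi_0^2}.
$$
The average differs from its mean by $o(1)$ in $L_1$, uniformly in $k$. To see this, approximate first $(Y_t-\mu)^2$ and then $h_t^{-2}$ in $L_1$ by bounded functions of finitely many innovations. Each resulting product is independent of all but a bounded number of the others, whatever the value of $k$.

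The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) thus applies to the standardized $Q_k$ along any sequence of lags. It gives
$$
\limsup_n\max_{k\le K}\Pr(|Q_k|\le a\sqrt n)\lesssim a\qquad(a>0).
$$
By Markov's inequality, at least half of the lags have $|Q_k|>a\sqrt n$, outside an event of probability $O(a)+o(1)$. In that case $\sum_k|Q_k|\ge aK\sqrt n/2$. Since $\liminf K/n>0$ and $a$ is arbitrary, (25) implies that $\Pr(b_{n,0}\ge c)\to0$. This proves Point 3.

### 5.3 Proof of Corollaries 1 and 2

Sufficiency in Corollary 1 is given by Points 1 and 2 of Theorem 1. If $\bar\varphi>1$ and $K/n$ does not go to zero, apply Point 3 along a subsequence on which $K/n$ is bounded away from zero.

For Point 1 of Corollary 2, note that $\mathrm{df}_n(\varphi^J)\le J$. Each $\varphi^J$ is eventually feasible, so the constrained estimator satisfies (8). Lemmas 2 and 5 therefore apply to it, and the constraint gives $\mathrm{df}_n/n\to0$.

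For Point 2, consider a stationary Gaussian ARCH(1) process, and let $\kappa>0$ solve $\mathbb E(\varphi_1\xi_0)^\kappa=1$. Then $N^{-1/\kappa}M_n$ converges in distribution to a Fréchet law (de Haan et al., 1989). The index $\kappa$ goes to zero as $\varphi_1$ increases to $\exp(-\mathbb E\ln\xi_0)$. Choose $\varphi_1$ such that $\kappa<2/(2\lambda+1)$. Then $\kappa<1$, so $\varphi_1>1$. The vector (18) satisfies
$$
\sum_{k\ge1}k^{2\lambda}v_k^2\le K^{2\lambda+1}/M_n^2=o_p(1).
$$
Hence $\varphi+\theta v$ satisfies the constraint outside an event of vanishing probability. Inequality (19) holds for the constrained estimator, and the rest of the proof of Point 3 is unchanged.
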